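# Dynamic Programming Without a Table: A Randomized Approximation Scheme for the Knapsack Problem in Polylogarithmic Working Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard approximation schemes for the 0–1 knapsack problem store tables whose length grows at least like $1/\varepsilon$. If the entries are recomputed by divide and conquer, polylogarithmic space suffices, but the running time contains the factor $(1/\varepsilon)^{O(\log(1/\varepsilon))}$. We lower this exponent exponentially. For read-only input and arbitrary weights, a randomized scheme is presented which runs in $n\log n\cdot(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ time with $O(\log^3(1/\varepsilon))$ words of working space. It never violates the capacity.

The scheme rests on a randomized exact algorithm for dynamic programming by profits. For total profit at most $P$, where $P\ge n$, it takes $P^{O(\log\log n)}$ time and stores $O(\log P\log^3 n)$ bits and a constant number of weight sums.

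**Keywords:** dynamic programming, knapsack problem, approximation scheme, space complexity, sample compression

## 1. Introduction

An instance of the *0–1 knapsack problem* (KP) consists of $n$ items with positive integer *profits* $p_i$ and *weights* $w_i$, and a *capacity* $c$. The task is to

$$
\text{(KP)}\qquad \text{maximize } \sum_{i=1}^n p_ix_i\quad\text{subject to } \sum_{i=1}^n w_ix_i\le c,\quad x\in\{0,1\}^n. \tag{1}
$$

An approximation scheme finds a feasible solution with at least $1-\varepsilon$ times the optimal profit. It is *fully polynomial* (an *FPTAS*) if its running time is polynomial in $n$ and $1/\varepsilon$.

Kellerer and Pferschy (1999, 2004) regarded space as the critical resource of such schemes and reduced it to $O(n+1/\varepsilon^2)$. Later work concentrated on time. Chen et al. (2024) and Mao (2024) reached $\tilde O(n+1/\varepsilon^2)$, and Chen et al. (2026) turn faster algorithms for $(\min,+)$-convolution into faster schemes. All these methods store arrays with $\Omega(1/\varepsilon)$ entries. In this note we ask what it costs to store no such array at all.

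Two ways of avoiding the table are known. The first is algebraic and was used by Lokshtanov and Nederlof (2010) and Kane (2010). For (KP) its running time is pseudopolynomial in the profits *and* in the weights. An approximation scheme may round the profits, but rounding the weights changes the set of feasible solutions. This route therefore gives only approximations with a relaxed capacity, such as the one of Jin et al. (2021) for the subset sum problem. The second way is the recursion of Savitch (1970). It works for arbitrary weights but has a logarithmic factor in the exponent of the running time.

We replace this logarithm by a double logarithm. Table 1 compares the resulting scheme with earlier ones.

*Table 1.* Approximation schemes for (KP). Space is counted in words. The last two rows do not count the read-only input.

| Method | Running time | Space |
|---|---|---|
| Lawler (1979) | $O(n\log(1/\varepsilon)+1/\varepsilon^4)$ | $O(n+1/\varepsilon^3)$ |
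| Kellerer and Pferschy (2004) | $\tilde O(n+1/\varepsilon^3)$ | $O(n+1/\varepsilon^2)$ |
| Chen et al. (2024), Mao (2024) | $\tilde O(n+1/\varepsilon^2)$ | at most the running time |
| Recursion of Savitch (1970) | $n\log n\cdot(1/\varepsilon)^{O(\log(1/\varepsilon))}$ | $O(\log(1/\varepsilon))$ |
| This note (randomized) | $n\log n\cdot(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ | $O(\log^3(1/\varepsilon))$ |

To our knowledge, no earlier scheme combines polylogarithmic working space with an exponent $o(\log(1/\varepsilon))$. The result does fall short of an FPTAS, since the exponent is still unbounded. The constants are also too large for practical use.

The main idea is to *learn* an optimal solution from its restriction to a random sample of the items. The learning tools are classical:

- the halving argument (Barzdin and Freivald, 1972; Littlestone, 1988);
- compression by boosting (Freund, 1995; see also Moran and Yehudayoff, 2016);
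- the fact that short descriptions generalize (Blumer et al., 1987).

Random sampling and reweighting were applied to linear programming by Clarkson (1995). The hereditary property of lexicographically optimal solutions in Observation 1 is also known, and a version of it was exploited by Deng et al. (2023) for unbounded knapsack problems. Our contribution is to combine these tools so that the $n$ stages of dynamic programming collapse into $O(\log n)$ stages, each with a short description.

In Section 2 we solve the problem defined below and derive exact algorithms for (KP). Section 3 contains the approximation scheme.

Throughout, the input is read-only and the output is write-only. A *word* holds an integer that is polynomially bounded in $n$, $1/\varepsilon$ and the input numbers. Arithmetic on words and drawing a uniform random integer from a given range take unit time. Random bits that are used again must be stored and count as working space. Logarithms are binary, and $p(X)$ and $w(X)$ denote the profit and weight of an item set $X$.

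**Problem TableEntry TE:** We are given $n\ge4$ items with integer profits $p_i\ge0$ and arbitrary integer weights $w_i$, an integer $P\ge\max\{n,\sum_i p_i\}$, and a target $t\in\{0,\dots,P\}$. Find a set attaining

$$
z(t):=\min\{w(X)\mid X\subseteq\{1,\dots,n\},\ p(X)=t\},
$$

or return *fail* if no set has profit $t$.

## 2. Dynamic programming without a table for TE

The straightforward method splits the items into two halves, tries every division of $t$ between them, and recurses. Every level of the recursion costs a factor $O(P)$, which gives $P^{O(\log n)}$ time. We will use two recursions of depth only $O(\log\log n)$.

We first make optimal solutions unique. For distinct item sets we write $X\prec Y$ if $w(X)<w(Y)$, or if $w(X)=w(Y)$ and the largest index in the symmetric difference $X\triangle Y$ belongs to $Y$. This is a total order. It is preserved when a set disjoint from $X\cup Y$ is added to both sides. Given membership tests for two sets, one scan of the items compares them.

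For an item set $S$, let $\mathcal F(S)$ consist of the sets $X\subseteq S$ that are $\prec$-smallest among all subsets of $S$ with profit $p(X)$.

**Observation 1.** *We have $|\mathcal F(S)|\le P+1$. If $X\in\mathcal F(S)$ and $R\subseteq S$, then $X\cap R\in\mathcal F(R)$.*

**Proof:** There is at most one member for each profit value. If some $Y\subseteq R$ had $p(Y)=p(X\cap R)$ and $Y\prec X\cap R$, then $Y\cup(X\setminus R)$ would have the same profit as $X$ and precede it. □

We use the parameters

$$
h:=\lceil\log(P+1)\rceil,\qquad \ell:=\lceil\log(2n)\rceil,\qquad m:=8h,\qquad K:=6\ell .
$$

Since $n\le P$, we have $\ell\le h+1$.

Our first step is a short description of the members of $\mathcal F(S)$. A *rule* is a list of $m-1$ items, repetitions allowed, in which every entry is marked *in*, *out* or *open*. Let $R$ be the set of listed items. To classify an item $i$, the rule considers all members of $\mathcal F(R\cup\{i\})$ that contain every item marked *in* and no item marked *out*. It *accepts* $i$ if more than half of these sets contain $i$, and rejects $i$ otherwise.

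A rule is evaluated by running through all pairs of subsets of $R\cup\{i\}$. This takes $4^m m^{O(1)}=P^{O(1)}$ time, $O(m\ell)$ bits and a constant number of words.

A *code* $\gamma$ is a list of $K$ rules. It describes the set

$$
D(\gamma):=\{i\mid\text{more than }K/2\text{ rules of }\gamma\text{ accept }i\}.
$$

There are at most $(3n)^{mK}\le 2^b$ codes, where

$$
b:=(\ell+1)mK=O(h\ell^2).
$$

A code occupies $O(b)$ bits, and membership in $D(\gamma)$ can be tested in $P^{O(1)}$ time.

Let $X\subseteq S$, and let $\nu$ be a probability distribution on $S$. A rule *misclassifies* $i$ if it accepts $i\notin X$ or rejects $i\in X$. Its *error* is the $\nu$-measure of the misclassified items.

A *random rule for $(X,\nu)$* is generated as follows. Draw $i_1,\dots,i_m$ independently from $\nu$, and independently draw a uniform $j\in\{1,\dots,m\}$. Mark $i_1,\dots,i_{j-1}$ as *in* or *out* according to their membership in $X$, discard $i_j$, and mark $i_{j+1},\dots,i_m$ as *open*.

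**Lemma 2.** *If $X\in\mathcal F(S)$, then a random rule for $(X,\nu)$ has error at most $1/4$ with probability at least $1/2$.*

**Proof:** The discarded item $i_j$ has distribution $\nu$ and is independent of the rule. Hence the expected error equals the probability that $i_j$ is misclassified.

Fix $i_1,\dots,i_m$ and let $Q$ be the set of these items. For $j=1,\dots,m+1$, let $V_j$ consist of the members of $\mathcal F(Q)$ that agree with $X$ on $i_1,\dots,i_{j-1}$. Then $V_1\supseteq\dots\supseteq V_{m+1}$. By Observation 1, $|V_1|\le2^h$, and every $V_j$ contains $X\cap Q$.

The rule belonging to index $j$ classifies $i_j$ by a vote in $V_j$. If the vote is wrong, then $|V_{j+1}|\le|V_j|/2$. This can happen for at most $h$ indices $j$. Thus the expected error is at most $h/m=1/8$, and Markov's inequality finishes the proof. □

Procedure **Encode** in figure 1 combines such rules into a code. The numbers $\mu(i)$ are not stored. Whenever they are needed, they are recomputed from the rules chosen so far. Drawing an item from $\nu$ or computing the error of a rule then takes a constant number of scans.

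```
Encode(S, Y)                                   (Y is a subset of S)
   if S is empty then return an arbitrary code
   γ := empty list
   repeat K times
      for i in S let μ(i) denote 2^(number of rules in γ misclassifying i)
      let ν be the distribution on S proportional to μ
      generate up to ⌈log(12ℓ²P)⌉ random rules for (Y, ν), one at a time
      if one of them has error at most 1/4 then append the first such rule to γ
      else return fail
   return γ
```

*Figure 1.* Procedure **Encode**.

**Lemma 3.** *If* **Encode**$(S,Y)$ *returns a code $\gamma$, then $D(\gamma)\cap S=Y$. If $Y\in\mathcal F(S)$, the procedure fails with probability at most $1/(2\ell P)$.*

**Proof:** Every appended rule multiplies $\sum_{i\in S}\mu(i)$ by at most $5/4$. The final sum is therefore at most

$$
n(5/4)^{6\ell}<2^\ell\cdot4^\ell=2^{K/2}.
$$

So each item of $S$ is misclassified by fewer than $K/2$ rules, which proves the first claim. If $Y\in\mathcal F(S)$, then by Lemma 2 each of the $6\ell$ rounds fails with probability at most $1/(12\ell^2P)$. □

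Thus an optimal solution can be stored in $O(\log P\log^2n)$ bits. There are too many codes to try them all, and **Encode** needs to know the solution already. We resolve this by showing that a code which is correct on a random sample is almost correct on a sample twice as large.

Let $k$ be the smallest even integer with $2^k\ge16\,\ell P\,2^b$, so that $k=O(h\ell^2)$. Take a prime $q$ with $n<q\le2n$ and a uniformly random polynomial $g$ of degree less than $k$ over the integers modulo $q$. The values $g(1),\dots,g(n)\in\{0,\dots,q-1\}$ are uniform and $k$-wise independent. Define the nested *samples*

$$
S_0:=\emptyset,\qquad S_j:=\{i\mid g(i)<2^j\}\quad\text{for } j=1,\dots,\ell .
$$

Then $S_\ell=\{1,\dots,n\}$. Only the coefficients of $g$ are stored.

We call the samples *good for* a set $X$ if, for every code $\gamma$ and every $j=0,\dots,\ell-1$,

$$
D(\gamma)\cap S_j=X\cap S_j\quad\Longrightarrow\quad \bigl|(D(\gamma)\triangle X)\cap S_{j+1}\bigr|\le32k. \tag{2}
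$$

Since (2) covers all codes, it also applies to codes that were computed from the samples.

**Lemma 4.** *For every fixed $X$, the samples are good for $X$ with probability at least $1-1/(2P)$.*

**Proof:** We use the following inequality of Bellare and Rompel (1994). Let $k\ge4$ be even, and let $Z$ be a sum of $k$-wise independent random variables with values in $[0,1]$. Then for every $A>0$,

$$
\Pr\bigl[\,|Z-\mathbb EZ|\ge A\,\bigr]\le8\left(\frac{k\,\mathbb EZ+k^2}{A^2}\right)^{k/2}. \tag{3}
$$

Fix $\gamma$ and $j$. Put $E:=D(\gamma)\triangle X$ and $\lambda:=|E|\min\{2^j,q\}/q$.

Suppose that $\lambda\ge8k$. Then $j\ge1$, and $|E\cap S_j|$ has expectation $\lambda$. By (3) with $A=\lambda$, the premise of (2) holds with probability at most $8(9/64)^{k/2}\le8\cdot2^{-k}$.

Suppose that $\lambda<8k$. Then $|E\cap S_{j+1}|$ has expectation less than $16k$. By (3) with $A=16k$, the conclusion of (2) is false with probability at most $8(17/256)^{k/2}\le8\cdot2^{-k}$.

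Summing over the at most $\ell\,2^b$ pairs $(\gamma,j)$ gives the claim. □

The remaining errors are corrected by procedure **Repair** in figure 2. It works on an interval $I$ of item indices and tries every way of cutting $I$ in two. One of these cuts halves the number of errors, so the depth of the recursion depends on this number rather than on the length of $I$.

We put $a:=\lceil h/\ell\rceil$. Every candidate set is stored as the list of items in which it differs from $D(\gamma)\cap S\cap I$. Minima refer to $\prec$, and *fail* counts as larger than every set.

```
Repair(S, γ, I, s, e)
   best := fail
   if e = 0 then
      for every E ⊆ S ∩ I with |E| ≤ a do
         Y := (D(γ) ∩ S ∩ I) △ E
         if p(Y) = s then best := min{best, Y}
   else
      for every cut of I into a prefix I1 and a suffix I2 (possibly empty) do
         for s1 := 0 to s do
            Y1 := Repair(S, γ, I1, s1, e − 1)
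            Y2 := Repair(S, γ, I2, s − s1, e − 1)
            if Y1 ≠ fail and Y2 ≠ fail then best := min{best, Y1 ∪ Y2}
   return best
```

*Figure 2.* Procedure **Repair**.

**Lemma 5.** *Any set returned by* **Repair**$(S,\gamma,I,s,e)$ *is a subset of $S\cap I$, has profit $s$, and differs from $D(\gamma)\cap S\cap I$ in at most $a2^e$ items. If some $X\in\mathcal F(S\cap I)$ has these properties, then $X$ is returned.*

**Proof:** The first claim follows directly by induction on $e$. For the second it suffices to show that $X$ occurs as a candidate, because no other subset of $S\cap I$ with profit $s$ precedes it.

This is clear for $e=0$. For $e>0$, cut $I$ so that each part contains at most $a2^{e-1}$ of the differing items, and take $s_1=p(X\cap I_1)$. By Observation 1 and induction, the two calls return $X\cap I_1$ and $X\cap I_2$. □

Let $e^*$ be the smallest nonnegative integer with $a2^{e^*}\ge32k$. We can now pass from one sample to the next by calling **Repair** and then **Encode**. All we need to know is the profit of the optimal solution within the next sample.

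Trying all sequences of these $\ell$ profit values would cost $P^{\Theta(\log n)}$ time. However, all sequences that reach the same profit in the same sample can be compared with each other, and only the best result matters. This permits a second divide and conquer, now over the samples. It is performed by algorithm **TE-sample** in figure 3.

```
Extend(α, β, γ, s)
   if β = α + 1 then
      Y := Repair(S_β, γ, {1,...,n}, s, e*)
      if Y = fail then return fail else return Encode(S_β, Y)
   j := ⌊(α + β)/2⌋,  best := fail
   for s1 := 0 to s do
      γ1 := Extend(α, j, γ, s1)
      if γ1 ≠ fail then
         γ2 := Extend(j, β, γ1, s)
         if γ2 ≠ fail and (best = fail or D(γ2) ∩ S_β ≺ D(best) ∩ S_β) then
            best := γ2
   return best

main:
   choose the random polynomial g and an arbitrary code γ0
   γ := Extend(0, ℓ, γ0, t)
   if γ = fail then return fail else return D(γ), represented by γ
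```

*Figure 3.* Algorithm **TE-sample**.

**Lemma 6.** *Any code $\gamma'$ returned by* **Extend**$(\alpha,\beta,\gamma,s)$ *satisfies $p(D(\gamma')\cap S_\beta)=s$. Moreover, fix samples that are good for some $X\in\mathcal F(S_\ell)$, and suppose that*

$$
D(\gamma)\cap S_\alpha=X\cap S_\alpha,\qquad s=p(X\cap S_\beta).
$$

*Then with probability at least $1-(\beta-\alpha)/(2\ell P)$ the call returns a code $\gamma'$ with $D(\gamma')\cap S_\beta=X\cap S_\beta$.*

**Proof:** We use induction on $\beta-\alpha$. The first claim follows from the first parts of Lemmas 3 and 5. For the second, note that $X\cap S_\beta\in\mathcal F(S_\beta)$ by Observation 1.

Let $\beta=\alpha+1$. By (2), the sets $X\cap S_\beta$ and $D(\gamma)\cap S_\beta$ differ in at most $32k\le a2^{e^*}$ items. By Lemma 5, **Repair** returns $X\cap S_\beta$, and Lemma 3 gives the claim.

Let $\beta>\alpha+1$, and consider the iteration with $s_1=p(X\cap S_j)\le s$. By induction, $\gamma_1$ describes $X$ on $S_j$ except with probability $(j-\alpha)/(2\ell P)$. The second call uses fresh random numbers. Hence, given any such $\gamma_1$, the code $\gamma_2$ describes $X$ on $S_\beta$ except with probability $(\beta-j)/(2\ell P)$.

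Every other iteration yields *fail* or a subset of $S_\beta$ with profit $s$, and no such subset precedes $X\cap S_\beta$. □

To analyze the running time, note first that a code refers only to input items and never to an earlier code. Every set we use is a sample or a set $D(\gamma)$, possibly restricted to a sample and an interval and modified by a stored list. Membership tests therefore trigger no recursive calls. They take $P^{O(1)}$ time, and so do comparisons and calls of **Encode**.

A call of **Repair** with $e=0$ examines at most $(n+1)^a\le2^{h+\ell}=P^{O(1)}$ candidates. A call with $e>0$ makes at most $2(n+1)(P+1)$ recursive calls. Since $k/a=O(\ell^3)$, we have $e^*=O(\log\ell)$, so **Repair** takes $P^{O(\log\ell)}$ time.

The recursion of **Extend** has depth $\lceil\log\ell\rceil$, and each call makes at most $2(P+1)$ recursive calls. It thus reaches **Repair** and **Encode** at most $P^{O(\log\ell)}$ times. The total time is $P^{O(\log\ell)}$.

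The working space consists of three parts:

- The polynomial $g$ takes $O(k\ell)=O(h\ell^3)$ bits.
- Each active call of **Extend** or **Encode** holds a constant number of codes and counters, which gives $O(h\ell^2\log\ell)$ bits in total.
- An active call of **Repair** with parameter $e$ holds $O(a2^e\ell)$ bits. Summing over $e\le e^*$ gives $O(k\ell)$ bits.

Weight sums are needed only during a comparison. A comparison may evaluate a rule, but no deeper nesting of weight sums occurs, so a constant number of words suffices for them.

Finally, if some set has profit $t$, we apply Lemmas 4 and 6 to the $\prec$-smallest such set. The condition on $\gamma_0$ holds because $S_0=\emptyset$. We have proved the following.

**Theorem 7.** *Algorithm* **TE-sample** *solves TE with probability at least $1-1/P$, and any set it returns has profit $t$. On read-only input it takes $P^{O(\log\log n)}$ time in the worst case and uses $O(\log P\log^3n)$ bits of working space plus a constant number of words.*

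The size of the weights affects only these few words. Since the weights may be negative, the theorem also covers dynamic programming by weights, even with several constraints.

**Corollary 8.** *On read-only input, the following problems can be solved exactly with probability at least $1-1/n$, using a constant number of words in addition to the stated bits:*

1. *(KP) with largest profit $p_{\max}$ and arbitrary weights, in $(np_{\max})^{O(\log\log n)}$ time and $O(\log(np_{\max})\log^3n)$ bits;*
2. *the 0–1 knapsack problem with $d\ge1$ constraints, nonnegative integer weights, capacities at most $c$ and arbitrary integer profits, in $(nc)^{O(d\log\log n)}$ time and $O(d\log(nc)\log^3n)$ bits.*

**Proof:** For the first problem, put $P=np_{\max}$, run **TE-sample** for every $t$, and keep the code of the most profitable feasible result.

For the second, ignore all items that violate a capacity on their own. Read the weight vector of item $i$ as a $d$-digit number in base $nc+1$. Use this number as the profit of $i$ in TE, use $-p_i$ as its weight, and put $P=(nc+1)^d$. No carries occur when such numbers are added, so every target fixes all $d$ weight sums. Again run through all targets and keep the best feasible result.

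In both cases only the run for the target of one fixed optimal solution has to succeed. □

## 3. Dynamic programming without a table for the approximation of (KP)

We use the usual separation into large and small items (Lawler, 1979; Kellerer and Pferschy, 1999). The reduced instance cannot be stored, so we show that each of its items can be recovered by scanning the input.

Let $0<\varepsilon\le1/4$ and $u:=\lceil6/\varepsilon\rceil$. Items with $w_i>c$ are skipped in every scan, and we assume that at least one item remains. The optimal value $z^*$ then satisfies $p_{\max}\le z^*\le np_{\max}$. We try all values $B=2^jp_{\max}$ for $j=0,\dots,\lceil\log n\rceil$. One of them satisfies

$$
z^*\le B<2z^*. \tag{4}
$$

For given $B$, an item is *large* if $p_i>B/u$ and *small* otherwise. A large item has the *scaled profit* $\lfloor u^2p_i/B\rfloor\le u^2$.

The *reduced instance* has one position for each pair $(v,r)$ with $1\le v\le u^2$ and $1\le r\le u$. This position holds the $r$-th lightest large item with scaled profit $v$, where ties are broken by index. If there is no such item, it holds a dummy with profit and weight zero.

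The reduced instance has $u^3$ items and total scaled profit at most $P:=u^5$. Any position can be read in $O(nu)$ time with a constant number of words, by finding $r$ successive minima.

For every $t=0,\dots,u^2$ we run **TE-sample** on the reduced instance. Whenever it returns a set $Y$ with $w(Y)\le c$, we fill the remaining capacity $c':=c-w(Y)$ with a set $G$ of small items. If $c'=0$, then $G$ is empty. Otherwise we put $\delta:=B/(uc')$ and assign to each small item the class

$$
\kappa(i):=\min\Bigl\{2u,\ \Bigl\lfloor\frac{p_i}{\delta w_i}\Bigr\rfloor\Bigr\}.
$$

The small items are packed by decreasing class, and within a class by index. We stop at the first item that does not fit. This takes at most $2u+1$ scans and a constant number of words.

We remember $B$ and the code of $Y$ for the most profitable set $Y\cup G$ found. At the end its items are regenerated and written to the output, leaving out dummies. If no set was found, the output is empty. In either case it is feasible.

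To bound the loss, take $B$ as in (4). Let $L^*$ and $G^*$ be the large and small items of an optimal solution. Then $|L^*|<u$, and the scaled profit $t^*$ of $L^*$ is at most $u^2$.

Replace the items of $L^*$ by equally many lightest items of each scaled profit. This gives a set in the reduced instance with scaled profit $t^*$ and weight at most $w(L^*)$. By Theorem 7, with probability at least $1-u^{-5}$ the run for $t^*$ returns a set $Y$ with

$$
w(Y)\le w(L^*),\qquad p(Y)\ge t^*B/u^2\ge p(L^*)-B/u, \tag{5}
$$

where $p$ denotes the original profit. In particular, $w(G^*)\le c'$. We claim that

$$
p(G)\ge p(G^*)-2B/u. \tag{6}
$$

This is clear if $c'=0$ or if all small items are packed. Otherwise let $f$ be the first item that does not fit, and put $G^+:=G\cup\{f\}$, so that $w(G^+)>c'$.

If $\kappa(f)=2u$, then $p(G^+)>2u\delta c'=2B$. This would give $p(G)>B\ge z^*$, although $G$ is feasible. Hence $\kappa(f)<2u$.

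Put $\rho:=\kappa(f)\delta$. Every item of $G^+$ has $p_i\ge\rho w_i$, and every other small item has $p_i<(\rho+\delta)w_i$. Therefore

$$
\begin{aligned}
p(G^*)-p(G^+)&\le(\rho+\delta)\,w(G^*\setminus G^+)-\rho\,w(G^+\setminus G^*)\\
&=\delta\,w(G^*\setminus G^+)+\rho\bigl(w(G^*)-w(G^+)\bigr)\\
&\le\delta c'=B/u .
\end{aligned}
$$

Together with $p_f\le B/u$, this proves (6). From (4), (5) and (6) we obtain

$$
p(Y\cup G)\ge z^*-3B/u\ge(1-6/u)z^*\ge(1-\varepsilon)z^*.
$$

There are $O(u^2\log n)$ runs of **TE-sample**. Each performs $u^{O(\log\log u)}$ steps, and each step costs at most $O(nu)$ time for reading the reduced instance. The runs reuse the same $O(\log^4u)$ bits, which fit into $O(\log^3u)$ words. This establishes our main result.

**Theorem 9.** *There is a randomized algorithm that, given a read-only instance of (KP) and $0<\varepsilon\le1/4$, always outputs a feasible solution. With probability at least $1-\varepsilon$ its profit is at least $(1-\varepsilon)z^*$. The algorithm runs in*

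$$
n\log n\cdot(1/\varepsilon)^{O(\log\log(1/\varepsilon))}
$$

*time and uses $O(\log^3(1/\varepsilon))$ words of working space.*

The double logarithm is the depth of the recursions in **Repair** and **Extend**. We leave open whether it can be removed, which would give an FPTAS in polylogarithmic space, and whether the same bounds can be reached deterministically.

## References

J.M. Barzdin and R.V. Freivald, "On the prediction of general recursive functions," *Soviet Mathematics Doklady*, vol. 13, pp. 1224–1228, 1972.

M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," in *Proceedings of FOCS*, pp. 276–287, 1994.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, "Occam's razor," *Information Processing Letters*, vol. 24, pp. 377–380, 1987.

L. Chen, J. Lian, Y. Mao, and G. Zhang, "A nearly quadratic-time FPTAS for knapsack," in *Proceedings of STOC*, 2024.

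L. Chen, J. Lian, Y. Mao, and G. Zhang, "From convolution to knapsack approximation," arXiv:2611.22809, 2026.

K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

M. Deng, X. Mao, and Z. Zhong, "On problems related to unbounded SubsetSum: A unified combinatorial approach," in *Proceedings of SODA*, 2023.

Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, vol. 121, pp. 256–285, 1995.

C. Jin, N. Vyas, and R. Williams, "Fast low-space algorithms for subset sum," in *Proceedings of SODA*, 2021.

D.M. Kane, "Unary subset-sum is in logspace," arXiv:1012.1336, 2010.

H. Kellerer and U. Pferschy, "A new fully polynomial time approximation scheme for the knapsack problem," *Journal of Combinatorial Optimization*, vol. 3, pp. 59–71, 1999.

H. Kellerer and U. Pferschy, "Improved dynamic programming in connection with an FPTAS for the knapsack problem," *Journal of Combinatorial Optimization*, vol. 8, pp. 5–11, 2004.

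E. Lawler, "Fast approximation algorithms for knapsack problems," *Mathematics of Operations Research*, vol. 4, pp. 339–356, 1979.

N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

D. Lokshtanov and J. Nederlof, "Saving space by algebraization," in *Proceedings of STOC*, 2010.

X. Mao, "$(1-\varepsilon)$-approximation of knapsack in nearly quadratic time," in *Proceedings of STOC*, 2024.

S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *Journal of the ACM*, vol. 63, article 21, 2016.

W.J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *Journal of Computer and System Sciences*, vol. 4, pp. 177–192, 1970.
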